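# A Short Proof of Correct Segmentation for Error-in-Variables Switched Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sznaier, Zhang and Camps proposed an algorithm that segments noisy data from a switched ARX system by comparing regularized Gram matrices. Their main theorem states that, under a dwell time assumption, the segmentation is correct with high probability when the noise is low. This paper gives a short, elementary proof. The Log-Det divergence used by the algorithm is comparable to the Thompson metric, and in that metric the regularization absorbs the noise through the triangle inequality. No determinant estimates, eigenvector perturbation theorems or matrix concentration bounds are needed. The proof covers switch detection and spectral clustering for every admissible window length, and gives an explicit noise threshold for any prescribed probability of success.**

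***Index Terms*—Error in Variables Identification, Switched Systems, Thompson Metric, Spectral Clustering.**

## I. Introduction

To identify a switched system, one must decide which subsystem produced each part of the data record. Optimization, algebraic and clustering methods for this task are surveyed in [2]. The error-in-variables (EIV) case is harder, since the regressors are noisy too. It has been approached through polynomial optimization [3] and, recently, stochastic optimization [4].

Sznaier, Zhang and Camps [1], building on [5], [6], map windows of data to positive definite matrices and compare them with the Jensen-Bregman Log-Det (JBLD) divergence [7]. Their main result [1, Theorem 5] says that, below a noise level determined by the problem data, this gives the correct segmentation with high probability. The only proof we know is theirs. It combines two-sided determinant estimates, a singular value bound for sums of singular matrices, a bound on algebraic connectivity, the Davis-Kahan theorem and concentration of sample covariance matrices.

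The proof given here compares the norms $\sqrt{\mathbf v^T\mathbf A\mathbf v}$ defined by the embedded matrices. Data from one subsystem give comparable norms. Data from different subsystems give norms that disagree strongly at a model vector. Small noise changes each norm by a factor of at most two. Noisy and noiseless data are thus handled together, and probability enters only through a scalar tail bound.

Several ingredients are known. The metric is due to Thompson [8], and Lemma 1 is a variant of estimates of Sra [9]. The induction over switches follows the plan of [1]. The clustering step uses the Rayleigh quotient argument of [10], [11] and the projection form of the $k$-means cost [12]. We prove what we use from these works.

Section II collects three elementary lemmas and states the problem. Section III analyzes the algorithm, Section IV compares our parameter choices with those of [1], and Section V concludes. The proofs are in the Appendix.

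## II. Preliminaries

### A. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal S^n_{++}$ | real positive definite $n\times n$ matrices |
| $\mathbf A\preceq\mathbf B$ | $\mathbf B-\mathbf A$ is positive semidefinite |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean and Frobenius norms |
| $\Vert\mathbf v\Vert_{\mathbf A}$ | $\sqrt{\mathbf v^T\mathbf A\mathbf v}$ |
| $[k,l]$ | the integers $k,\dots,l$ |
| $\Phi(\mathbf H)$ | regularized Gram matrix $\mathbf H\mathbf H^T/\Vert\mathbf H\Vert_F^2+\epsilon\mathbf I$, with $\Phi(\mathbf 0)=\epsilon\mathbf I$ |

### B. The JBLD Divergence and the Thompson Metric

For $\mathbf A,\mathbf B\in\mathcal S^n_{++}$ let

$$J_{ld}(\mathbf A,\mathbf B)\doteq\log\det\frac{\mathbf A+\mathbf B}{2}-\frac12\log\det(\mathbf A\mathbf B),$$

$$J_T(\mathbf A,\mathbf B)\doteq\max_{\|\mathbf v\|=1}\big|\log\|\mathbf v\|_{\mathbf A}-\log\|\mathbf v\|_{\mathbf B}\big|.$$

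The function $J_T$ is half the Thompson metric. As a uniform distance between functions, it satisfies the triangle inequality.

**Lemma 1.** *On $\mathcal S^n_{++}$, $\;J_T-\log2\le J_{ld}\le nJ_T$.*

**Lemma 2.** *If $0<\epsilon<1$, $\tilde{\mathbf H}\ne\mathbf 0$ and $\|\mathbf H-\tilde{\mathbf H}\|_F\le\frac{\sqrt\epsilon}{2}\|\tilde{\mathbf H}\|_F$, then $J_T(\Phi(\mathbf H),\Phi(\tilde{\mathbf H}))\le\log2$.*

### C. Spectral Clustering

The Laplacian $\mathbf L$ of a symmetric matrix of weights $W_{ij}\ge0$ is the symmetric matrix with $\mathbf x^T\mathbf L\mathbf x=\sum_{i<j}W_{ij}(x_i-x_j)^2$. Spectral clustering forms a matrix $\mathbf V$ whose columns are orthonormal eigenvectors for the small eigenvalues of $\mathbf L$, and groups its rows [13].

**Lemma 3.** *Let $M$ nodes be partitioned into $n_s$ nonempty classes, with $W_{ij}\ge w>0$ within classes and $W_{ij}\le w/(2M^3)$ across classes. Then $\mathbf L$ has exactly $n_s$ eigenvalues in the real interval from $0$ to $w$. For the corresponding $\mathbf V$, two nodes are in the same class if and only if their rows are at distance less than $M^{-1/2}$. The classes are also the unique optimal $k$-means partition of the rows, with $k=n_s$.*

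### D. Problem Statement

Consider the system

$$\tilde y_t=\sum_{k=1}^{n_a}a_k(s_t)\tilde y_{t-k}+\sum_{k=1}^{n_b}b_k(s_t)\tilde u_{t-k},\qquad n_a\ge\max\{n_b,1\},$$

where $s_t$ takes $n_s$ values. A fixed trajectory is measured as $y_t=\tilde y_t+\eta_t$ and $u_t=\tilde u_t+\nu_t$ for $t\in[1,N_p]$. Put $d\doteq n_a+n_b$, $h_0\doteq n_a+d+1$ and

$$\mathbf z_t\doteq[y_t\ \cdots\ y_{t-n_a}\ \ u_{t-1}\ \cdots\ u_{t-n_b}]^T,$$

$$\mathbf m_i\doteq[-1\ \ a_1(i)\ \cdots\ a_{n_a}(i)\ \ b_1(i)\ \cdots\ b_{n_b}(i)]^T.$$

Tildes mark noiseless quantities, so $\mathbf m_{s_t}^T\tilde{\mathbf z}_t=0$. For an interval $I=[k,l]$ of the record, let

$$\mathbf H_I\doteq[\mathbf z_{k+n_a}\ \cdots\ \mathbf z_l],\qquad\mathbf A_I\doteq\Phi(\mathbf H_I),\qquad\mathbf X_I\doteq\tilde{\mathbf A}_I-\epsilon\mathbf I.$$

Up to a fixed permutation of coordinates, $\mathbf A_I$ is the matrix $\hat{\mathbf G}(\epsilon)$ of [1]. Call $I$ *pure for subsystem $i$* if it has at least $h_0$ samples and that subsystem generates all its columns, that is, $s_t=i$ on $[k+n_a,l]$.

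Let $T_1<\dots<T_q$ be the switching instants, and set $T_0=0$ and $T_{q+1}=N_p+1$. The assumptions of [1] are:

- **A.1** *Dwell time.* $T_{i+1}-T_i\ge T_{dwell}\ge h_0+d=3n_a+2n_b+1$ for $0\le i\le q$.
- **A.2** *Distinguishability.* The model vectors of different subsystems make an angle of at least $\theta_{min}>0$.
- **A.3** *Data informativity.* For every pure $I$, the $d$-th largest eigenvalue of $\mathbf X_I$ is at least $\underline\sigma>0$.

They are stated here in the form that the proofs in [1] use. In particular, A.1 includes the first and last stretches of the record, so that the required windows exist. Likewise, A.3 includes intervals starting $n_a$ samples before a switch, which the backward search examines.

Our bounds involve three more constants of the noiseless data. Any positive lower bounds may be used in their place.

- The *subspace angle* $\theta$ is the smallest angle between the lines spanned by different $\mathbf m_i$, with $\theta=\pi/2$ if $n_s=1$.
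- The *signal level* $\alpha$ is the smallest root mean square of the entries of $\tilde{\mathbf H}_K$, over intervals $K$ containing a pure interval.
- For the window length $h$, the *energy ratio* $\rho$ is the smallest value of $\|\tilde{\mathbf H}_I\|_F^2/\|\tilde{\mathbf H}_K\|_F^2$, over intervals $K$ of length $h$ and pure $I\subseteq K$. Thus $\rho\le1$, with equality if $h=h_0$.

These add no hypotheses. We have $\theta>0$ by A.2, since all the $\mathbf m_i$ have first entry $-1$. We have $\alpha,\rho>0$ by A.3, since the record is finite.

**Problem 1.** *Find a noise level below which, with high probability, the algorithm of [1] brackets every switch, reports no false switch, and groups the resulting segments by subsystem.*

## III. Analysis of JBLD Based Spectral Clustering

Fix any window length allowed in [1], namely $h_0\le h\le T_{dwell}-d$. *Window $j$* is the interval $[j,j+h-1]$, for $1\le j\le N_p-h+1$, and $\mathbf A_j$ is its matrix. Define $n_o\doteq(N_p+1)/T_{dwell}$ and

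$$\tau_1\doteq(d+1)\log\frac{4}{\sqrt{\underline\sigma}},\qquad\tau_2\doteq\frac12\log\frac{\rho\,\underline\sigma\sin^2\theta}{\epsilon}-4\log2.$$

Choose the threshold $\tau$, and then a small enough $\epsilon>0$, so that

$$\tau>\tau_1,\qquad\tau_2\ge\max\{2\tau,\ \tau_1+2\log(2n_o^3)\}.\tag{1}$$

This forces $\epsilon<1$. Assumptions A.1–A.3 and (1) are in force throughout this section. We first consider arbitrary noise sequences with

$$\zeta\doteq\max_t\max\{|\eta_t|,|\nu_t|\}\le\alpha\sqrt\epsilon/2.\tag{2}$$

**Lemma 4.** *Suppose that (2) holds and $I$ is pure for subsystem $k$.*

*(i) If $K$ is also pure for $k$, then $J_{ld}(\mathbf A_I,\mathbf A_K)\le\tau_1$.*

*(ii) If $K$ is pure for some $l\ne k$, or is a window containing such an interval, then*

$$J_{ld}(\mathbf A_I,\mathbf C)+J_{ld}(\mathbf C,\mathbf A_K)\ge\tau_2\quad\text{for all }\mathbf C\in\mathcal S^{d+1}_{++}.$$

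*In particular, $J_{ld}(\mathbf A_I,\mathbf A_K)\ge\tau_2$.*

### A. Step 1: Switch Detection

Starting from $T_0^-=0$ and $T_0^+=1$, the algorithm [1, Eq. (8)] alternates a forward and a backward search:

$$\begin{aligned}T_i^+&=h-1+\min\{j>T_{i-1}^+:\ J_{ld}(\mathbf A_{T_{i-1}^+},\mathbf A_j)\ge\tau\},\\T_i^-&=\min\{t\in[T_{i-1}^-+T_{dwell},\,T_i^+-1]:\ J_{ld}(\mathbf A_{t-n_a},\mathbf A_{T_i^+})<\tau\}.\end{aligned}\tag{3}$$

It stops when the first set is empty. When the second set is empty, a case that [1, Eq. (8)] leaves undefined, we set $T_i^-=T_i^+$. The *segments* are the intervals $[T_i^+,T_{i+1}^--1]$, with the last one ending at $N_p$.

**Theorem 1.** *Under (2), the recursion (3) reports exactly $q$ switches, and $T_i^-\le T_i\le T_i^+\le T_i+d$ for each of them. Every segment is pure.*

### B. Step 2: Spectral Clustering

The segments are the nodes of a graph with weights $W_{IK}=e^{-J_{ld}(\mathbf A_I,\mathbf A_K)/2}$.

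**Theorem 2.** *Under (2), the Laplacian of this graph has exactly $n_s$ eigenvalues that are at most $e^{-\tau_1/2}$. With either grouping rule of Lemma 3, two segments share a cluster if and only if the same subsystem generated them.*

### C. Handling Random Noise

The next result is the main theorem of [1], with an explicit threshold.

**Theorem 3.** *Let $0<\delta<1$. Suppose that the noise samples have zero mean and variances $\sigma_\eta^2,\sigma_\nu^2$ that are at most*

$$\sigma_{ub}^2\doteq\frac{\alpha^2\epsilon\,\delta}{8N_p}.$$

*Then, with probability at least $1-\delta$, the algorithm recovers the correct segmentation: all conclusions of Theorems 1 and 2 hold. For Gaussian noise one may take*

$$\sigma_{ub}^2\doteq\frac{\alpha^2\epsilon}{8\log(4N_p/\delta)}.$$

The noise need not be white. With the largest $\epsilon$ allowed by (1), $\sigma_{ub}$ is proportional to $\alpha\sin\theta$.

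### D. Step 3: Subsystem Identification

Any EIV method for time invariant systems can now be applied to each cluster. For example, total least squares recovers the models as the noise tends to zero.

**Corollary 1.** *Assume (2). Let $\mathbf H$ be the concatenation of the matrices $\mathbf H_I$ over the segments in the cluster of subsystem $k$, and let the unit vector $\hat{\mathbf v}$ minimize $\|\mathbf H^T\mathbf v\|$. Then $\sin\angle(\hat{\mathbf v},\mathbf m_k)\le2\zeta/(\alpha\sqrt{\underline\sigma})$.*

## IV. Choice of Parameters

### A. Comparison with the Original Thresholds

In [1, Theorem 3], suitable parameters are asserted to exist with $\tau_{lb}(\epsilon)<\tau<\tau_{ub}(\epsilon)$, where

$$\tau_{lb}=d\log\frac{1+d\epsilon}{d(\underline\sigma+\epsilon)},\qquad\tau_{ub}=(d+1)\log(\sigma^*+\epsilon)-\log\epsilon-d\log\frac{1+d\epsilon}{d}$$

and $\sigma^*=\underline\sigma(1-\cos\theta_{min})$. As $\epsilon\to0$, $\tau_{lb}$ has a finite limit and $\tau_{ub}\to\infty$. Hence any $\tau>\max\{\tau_1,\tau_{lb}(0)\}$ satisfies both these inequalities and (1) for all small $\epsilon$. Theorems 1–3 therefore hold with parameters of the kind prescribed in [1]. We have not optimized the constants, and do not claim that our $\sigma_{ub}$ exceeds the expression in the proof given there.

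### B. Academic Example

The assertion in [1] cannot be extended to *every* $\tau$ between $\tau_{lb}$ and $\tau_{ub}$, so a condition such as (1) is needed. Take noiseless data with $y_1=1$ and the two subsystems $y_t=\pm y_{t-1}$. Then $d=\underline\sigma=\sigma^*=1$, so $\tau_{lb}=0$ and $\tau_{ub}=\log\frac{1+\epsilon}{\epsilon}$. Each $\mathbf A_j$ has trace $1+2\epsilon$ and determinant at least $\epsilon(1+\epsilon)$. Thus

$$J_{ld}(\mathbf A_i,\mathbf A_j)\le\log\frac{(1/2+\epsilon)^2}{\epsilon(1+\epsilon)}<\tau_{ub},$$

and a threshold just below $\tau_{ub}$ detects no switch.

## V. Conclusions

The segmentation guarantee of [1] follows from the two estimates of Lemma 4. Both come from evaluating quadratic forms and applying the triangle inequality. The analysis is deterministic until its last step, so it applies to any noise with a scalar tail bound.

## Appendix

**Proof of Lemma 1.** Both $J_{ld}$ and $J_T$ are invariant under simultaneous congruence, so we may take $\mathbf A=\mathbf I$ and $\mathbf B=\mathrm{diag}(e^{2x_i})$. Then $J_T=\max_i|x_i|$ and $J_{ld}=\sum_i\log\cosh x_i$. Now use $\max\{0,|x|-\log2\}\le\log\cosh x\le|x|$. □

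**Proof of Lemma 2.** The hypothesis gives $\mathbf H\ne\mathbf 0$. Let $\mathbf N=\mathbf H/\|\mathbf H\|_F$ and $\tilde{\mathbf N}=\tilde{\mathbf H}/\|\tilde{\mathbf H}\|_F$. Each is within $\|\mathbf H-\tilde{\mathbf H}\|_F/\|\tilde{\mathbf H}\|_F$ of $\mathbf H/\|\tilde{\mathbf H}\|_F$, so $\|\mathbf N-\tilde{\mathbf N}\|_F\le\sqrt\epsilon$.

For a unit vector $\mathbf v$, the numbers $\|\mathbf v\|_{\Phi(\mathbf H)}$ and $\|\mathbf v\|_{\Phi(\tilde{\mathbf H})}$ are the Euclidean lengths of $(\mathbf N^T\mathbf v,\sqrt\epsilon)$ and $(\tilde{\mathbf N}^T\mathbf v,\sqrt\epsilon)$. Both are at least $\sqrt\epsilon$, and they differ by at most $\sqrt\epsilon$. Their ratio is therefore between $1/2$ and $2$. □

**Proof of Lemma 3.** Let $\mathbf P$ be the orthogonal projection that averages a vector over each class. For any set $C$ of nodes, with mean value $\bar x_C$,

$$\sum_{i<j,\ i,j\in C}(x_i-x_j)^2=|C|\sum_{i\in C}(x_i-\bar x_C)^2.$$

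Applied to the classes with at least two nodes, this gives $\mathbf L\succeq2w(\mathbf I-\mathbf P)$. Applied to the set of all nodes, it gives $\mathbf x^T\mathbf L\mathbf x\le\frac{w}{2M^2}\|\mathbf x\|^2$ when $\mathbf P\mathbf x=\mathbf x$. By the min-max principle, the $n_s$ smallest eigenvalues of $\mathbf L$ are at most $w/(2M^2)$, and the others are at least $2w$. The smallest is zero.

Put $\mathbf Q=\mathbf V\mathbf V^T$. A partition into $n_s$ nonempty classes, with averaging projection $\mathbf P'$, has $k$-means cost

$$\|(\mathbf I-\mathbf P')\mathbf V\|_F^2=n_s-\mathrm{tr}(\mathbf P'\mathbf Q)=\tfrac12\|\mathbf P'-\mathbf Q\|_F^2.$$

Taking $\mathbf P'=\mathbf P$ gives

$$\|\mathbf P-\mathbf Q\|_F^2\le\frac{\mathrm{tr}(\mathbf V^T\mathbf L\mathbf V)}{w}\le\frac{n_s-1}{2M^2}<\frac1{2M}.$$

Let $\mathbf x=\mathbf e_i-\mathbf e_j$ be a difference of coordinate vectors. The distance between rows $i$ and $j$ of $\mathbf V$ is $\|\mathbf Q\mathbf x\|$, which differs from $\|\mathbf P\mathbf x\|$ by less than $M^{-1/2}$. Within a class, $\mathbf P\mathbf x=\mathbf 0$. Across classes $C,C'$, we have $\|\mathbf P\mathbf x\|^2=1/|C|+1/|C'|\ge4/M$. This proves the distance rule.

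Any other partition into $n_s$ classes joins some $i,j$ from different true classes. Then $\|(\mathbf P'-\mathbf Q)\mathbf x\|=\|\mathbf Q\mathbf x\|>M^{-1/2}$. Hence $\|\mathbf P'-\mathbf Q\|_F^2>1/(2M)$, and that partition costs more. □

**Proof of Lemma 4.** By (2) and the definition of $\alpha$, Lemma 2 applies to both $I$ and $K$. Thus

$$|J_T(\mathbf A_I,\mathbf A_K)-J_T(\tilde{\mathbf A}_I,\tilde{\mathbf A}_K)|\le2\log2.\tag{4}$$

Let $\mathbf v_k=\mathbf m_k/\|\mathbf m_k\|$ and $\mathbf\Pi_k=\mathbf I-\mathbf v_k\mathbf v_k^T$. Whenever $I$ is pure for $k$, the matrix $\mathbf X_I$ has trace one and annihilates $\mathbf v_k$, so A.3 gives

$$\underline\sigma\,\mathbf\Pi_k\preceq\mathbf X_I\preceq\mathbf\Pi_k.\tag{5}$$

(i) Both $\tilde{\mathbf A}_I$ and $\tilde{\mathbf A}_K$ lie between $\underline\sigma(\mathbf\Pi_k+\epsilon\mathbf I)$ and $\mathbf\Pi_k+\epsilon\mathbf I$. Hence $J_T(\tilde{\mathbf A}_I,\tilde{\mathbf A}_K)\le\frac12\log(1/\underline\sigma)$. Apply (4) and Lemma 1.

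(ii) Adding columns can only increase an unnormalized Gram matrix, so (5) gives $\mathbf X_K\succeq\rho\underline\sigma\,\mathbf\Pi_l$. Therefore

$$\mathbf v_k^T\tilde{\mathbf A}_K\mathbf v_k\ge\rho\underline\sigma\sin^2\theta,\qquad\mathbf v_k^T\tilde{\mathbf A}_I\mathbf v_k=\epsilon,$$

and $J_T(\tilde{\mathbf A}_I,\tilde{\mathbf A}_K)\ge\tau_2+4\log2$. By Lemma 1, the triangle inequality and (4),

$$J_{ld}(\mathbf A_I,\mathbf C)+J_{ld}(\mathbf C,\mathbf A_K)\ge J_T(\mathbf A_I,\mathbf A_K)-2\log2\ge\tau_2.\qquad\square$$

**Proof of Theorem 1.** The windows with index in $R_i\doteq[T_i-n_a,\,T_{i+1}-h]$ are pure for the subsystem active between $T_i$ and $T_{i+1}$. Since $h+d\le T_{dwell}$, the set $R_i$ contains $[T_i-n_a,T_i+d]$. We prove by induction that

$$T_i^-\le T_i\le T_i^+\le T_i+d,\qquad T_i^+-T_i^-\le h-n_a-1.\tag{6}$$

This holds for $i=0$. Assume it for $i-1$, where $i\le q$. Then $T_{i-1}^+\in R_{i-1}$. Also, by A.1 and $T_{dwell}\ge h+d$,

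$$T_{i-1}^++h_0\le T_{i-1}^-+T_{dwell}\le T_i.\tag{7}$$

*Forward search.* By Lemma 4(i), the search does not stop at any $j\le T_i-h$. The window ending at $T_i+d$ contains $[T_i-n_a,T_i+d]$, which is pure for the new subsystem. By Lemma 4(ii), the search stops there at the latest. Hence $T_i\le T_i^+\le T_i+d$, and $T_i^+\in R_i$.

*Backward search.* If $T_i^+=T_i$, then $T_i^-\le T_i$ trivially. Otherwise $t=T_i$ is in the search range by (7). It passes the test by Lemma 4(i), because $T_i-n_a\in R_i$. So again $T_i^-\le T_i$. In both cases (7) gives $T_i^-\ge T_{i-1}^++h_0$. The segment $[T_{i-1}^+,T_i^--1]$ thus has at least $h_0$ samples and lies in $[T_{i-1},T_i-1]$, so it is pure.

*Width of the bracket.* The last inequality in (6) is trivial if $T_i^-=T_i^+$. Otherwise $j=T_i^--n_a$ satisfies $j>T_{i-1}^+$ and $J_{ld}(\mathbf A_j,\mathbf A_{T_i^+})<\tau$. Lemma 4(ii) with $\mathbf C=\mathbf A_j$ gives

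$$J_{ld}(\mathbf A_{T_{i-1}^+},\mathbf A_j)>\tau_2-\tau\ge\tau.$$

So the forward search stopped no later than $j$, that is, $T_i^+\le T_i^-+h-n_a-1$. This completes the induction.

Finally, every window from $T_q^+$ onward has its index in $R_q$. By Lemma 4(i), no further switch is reported. The last segment contains window $T_q^+$ and lies in $[T_q,N_p]$, so it is pure. □

**Proof of Theorem 2.** By Theorem 1 and A.1, there are $M=q+1\le n_o$ segments. All are pure, and every subsystem has at least one. Put $w=e^{-\tau_1/2}$. By Lemma 4 and (1), the weights are at least $w$ between segments of the same subsystem, and at most $e^{-\tau_2/2}\le w/(2M^3)$ otherwise. Apply Lemma 3. □

**Proof of Theorem 3.** By Chebyshev's inequality, each of the $2N_p$ noise samples exceeds $\alpha\sqrt\epsilon/2$ in magnitude with probability at most $4\sigma_{ub}^2/(\alpha^2\epsilon)=\delta/(2N_p)$. In the Gaussian case this probability is at most $2e^{-\alpha^2\epsilon/(8\sigma_{ub}^2)}=\delta/(2N_p)$. By the union bound, (2) holds with probability at least $1-\delta$, and Theorems 1 and 2 apply. □

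**Proof of Corollary 1.** Let $e=\|\mathbf H-\tilde{\mathbf H}\|_F$, so that $e\le(\zeta/\alpha)\|\tilde{\mathbf H}\|_F$. Summing (5) over the cluster with weights $\|\tilde{\mathbf H}_I\|_F^2$ gives $\tilde{\mathbf H}\tilde{\mathbf H}^T\succeq\underline\sigma\|\tilde{\mathbf H}\|_F^2\mathbf\Pi_k$. Since $\tilde{\mathbf H}^T\mathbf v_k=\mathbf 0$,

$$\sqrt{\underline\sigma}\,\|\tilde{\mathbf H}\|_F\sin\angle(\hat{\mathbf v},\mathbf m_k)\le\|\tilde{\mathbf H}^T\hat{\mathbf v}\|\le\|\mathbf H^T\hat{\mathbf v}\|+e\le\|\mathbf H^T\mathbf v_k\|+e\le2e.\qquad\square$$
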